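# EXACT CONDITIONS FOR STRONG CONSISTENCY OF A SEQUENTIAL DENSITY ESTIMATOR WITH MONOTONE BANDWIDTHS UNDER $r$-WISE INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,X_2,\dots$ be random vectors in $R^m$ with a common density $f$. The sequential estimator of Wolverton and Wagner (1969) and Yamato (1971) is

$$\hat f_n(x)=n^{-1}\sum_{j=1}^nK_j(x-X_j),\qquad K_j(u)=h_j^{-m}K(u/h_j).\tag{1}$$

We write $v_n=h_n^m$ and assume throughout that

$$K\text{ is a bounded Borel probability density on }R^m,\tag{2}$$

$$h_1\ge h_2\ge\cdots>0,\qquad h_n\to0.\tag{3}$$

For independent observations, Davies (1973) adapted the method of Van Ryzin (1969) to prove strong pointwise consistency when

$$\sum n^{-2}v_n^{-1}<\infty,\tag{4}$$

and strong uniform consistency when

$$\sum (nv_n)^{-2}<\infty.\tag{5}$$

Both theorems carry further conditions on $K$ and $\{h_n\}$.

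Under independence much less is now known to suffice. The thresholds $nv_n/\log\log n\to\infty$ and $nv_n/\log n\to\infty$ for kernel estimates go back to Deheuvels (1974). See Devroye (1979) for pointwise convergence of (1), Bertrand-Retali (1978) for uniform convergence of the non-recursive estimate, and Wegman and Davies (1979) for laws of the iterated logarithm. Sufficient conditions for stationary processes whose dependence decays with the lag are given by Masry and Györfi (1987) and Huang, Chen and Wu (2014), among others.

We determine the exact trade-off between the bandwidths and the amount of independence. Let $\{r_n\}$ be a non-decreasing sequence in $\{2,3,\dots,\infty\}$. Let $\mathcal I$ be the class of sequences $\{X_j\}$ with common density $f$ such that, for each $n$, every finite family of at most $r_n$ of the vectors $X_n,X_{n+1},\dots$ is independent. Thus $r_n\equiv r$ is $r$-wise independence, and $r_n\equiv\infty$ is independence. Put

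$$s_n=\lfloor r_n/2\rfloor,\qquad e_s(y)=\sum_{0\le i\le s}\frac{y^i}{i!},\qquad e_\infty(y)=e^y .$$

Our two conditions are

$$\sum_{n=1}^\infty\frac1{n\,e_{s_n}(\varepsilon nv_n)}<\infty\quad\text{for every }\varepsilon>0,\tag{6}$$

$$\sum_{n=1}^\infty\frac1{nv_n\,e_{s_n}(\varepsilon nv_n)}<\infty\quad\text{for every }\varepsilon>0.\tag{7}$$

We also use the following assumption, which is void when $r_n$ is constant: for some $\kappa\in(0,1]$,

$$h_{8n}\ge\kappa h_n\quad\text{whenever }r_{8n}>r_n.\tag{8}$$

Under (8) we prove the following.

* Let $x$ be a continuity point of $f$ with $f(x)>0$ and $K_n*f(x)\to f(x)$. Then (6) is necessary and sufficient for strong consistency at $x$ throughout $\mathcal I$.
* Let $f$ be uniformly continuous and let $K$ satisfy condition (13) below, as every directly Riemann integrable kernel does. Then (7) is necessary and sufficient for strong uniform consistency throughout $\mathcal I$.

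Necessity holds for each individual pair $K,f$. For $r_n\equiv r<\infty$ it holds even among strictly stationary ergodic sequences. In that case, with $s=\lfloor r/2\rfloor$, conditions (6) and (7) become

$$\sum n^{-s-1}v_n^{-s}<\infty\qquad\text{and}\qquad\sum(nv_n)^{-s-1}<\infty .\tag{9}$$

For $r=2$ or $3$ these are (4) and (5). So Davies's conclusions need only pairwise independence and none of the side conditions on the monotone sequence $\{h_n\}$, and at that level of generality the two series are exact. At the other end, the classical thresholds remain sufficient when $r_n$ is of order $\log\log n$ and $\log n$ respectively, but not when it is of smaller order.

No novelty is claimed for $r_n\equiv\infty$. Nor is it claimed for the sufficiency of (4) when $r=2$, which follows from the strong law of Csörgő, Tandori and Totik (1983). The sources of the tools are indicated where they are used.

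## 2. Strong Consistency.

From now on $N=2^k$ and $B_k=\{N,\dots,2N-1\}$. For a bounded function $G$ put $G_j(u)=h_j^{-m}G(u/h_j)$, and for $I\subset B_k$ put

$$T_I^G(x)=N^{-1}\sum_{j\in I}\{G_j(x-X_j)-G_j*f(x)\}.\tag{10}$$

We need two lemmas. The first is a form of the usual moment method for limited independence (compare Schmidt, Siegel and Srinivasan (1995)). The factor $t$ will allow us to integrate over $x$.

**LEMMA 1.** *Let $i\ge1$ be an integer, $\lambda\ge i$, $B>0$ and $0\le t\le1$. Let $Y_j$ be finitely many centred, $2i$-wise independent variables with $|Y_j|\le B/\lambda$ and $\sum EY_j^2\le tB^2/\lambda$. Then*

$$E\Big(\sum Y_j\Big)^{2i}\le t\,i!\,(16B^2/\lambda)^i .$$

PROOF. Expand the power, and group the terms according to the partition of $\{1,\dots,2i\}$ into classes of equal indices. A partition with a singleton contributes zero. Any other partition has $d\le i$ classes and contributes at most

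$$(B/\lambda)^{2i-2d}(tB^2/\lambda)^d\le t(B/\lambda)^{2i}\lambda^d .$$

There are at most $i^{2i}/d!$ partitions with $d$ classes, and $\lambda^d/d!\le\lambda^i/i!$. The total is therefore at most $t(B^2/\lambda)^i\,i^{2i+1}/i!$. Now use $i\le2^i$, $i^i\le e^ii!$ and $2e^2<16$. ∎

To choose $i$ we shall use, for $y>0$,

$$\min_{0\le i\le\min(s,2y)}\frac{i!}{(2y)^i}\le\frac2{e_s(y)}.\tag{11}$$

Indeed $e_s(y)=\sum_{i\le s}2^{-i}(2y)^i/i!\le2\max_{i\le s}(2y)^i/i!$, and the maximum is attained at some $i\le2y$.

Put $w_n=1$ in the pointwise problem and $w_n=1/v_n$ in the uniform problem. Define

$$\alpha_k(\varepsilon)=\frac{w_N}{e_{s_{2N}}(\varepsilon Nv_N)},\qquad\beta_k(\varepsilon)=\frac{w_{2N}}{e_{s_N}(\varepsilon Nv_{2N})}.$$

**LEMMA 2.** *Under (8) the following are equivalent:*

(i) *(6) holds in the pointwise problem, or (7) in the uniform problem;*

(ii) *$\sum_k\alpha_k(\varepsilon)<\infty$ for every $\varepsilon>0$;*

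(iii) *$\sum_k\beta_k(\varepsilon)<\infty$ for every $\varepsilon>0$.*

PROOF. By monotonicity,

$$\tfrac12\alpha_k(2\varepsilon)\le\sum_{n\in B_k}\frac{w_n}{n\,e_{s_n}(\varepsilon nv_n)}\le\beta_k(\varepsilon).$$

So (iii) implies (i), and (i) implies (ii). Let $k\ge1$. If $r_{4N}=r_{N/2}$, then $\beta_k(\varepsilon)=\alpha_{k+1}(\varepsilon/2)$. Otherwise (8) gives $v_{2N}\ge v_{4N}\ge\kappa^mv_{N/2}$, whence $\beta_k(\varepsilon)\le\kappa^{-m}\alpha_{k-1}(2\kappa^m\varepsilon)$. Thus (ii) implies (iii). ∎

***Pointwise:*** We consider a point $x$ with $f(x)<\infty$ at which

$$K_n*f(x)\to f(x).\tag{12}$$

By Bochner's classical lemma, (12) holds at every continuity point of $f$ if $\|u\|^mK(u)\to0$ as $\|u\|\to\infty$, which is Van Ryzin's assumption. If $f$ is bounded, it holds at every continuity point for any $K$.

**THEOREM 1.** *If (6), (8) and (12) hold, then for every sequence in $\mathcal I$, $\hat f_n(x)\to f(x)$ with probability one.*

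PROOF. Let $A=\sup_jK_j*f(x)<\infty$ and $\lambda=Nv_{2N}$. For $I\subset B_k$, the summands of $T_I^K(x)$ are bounded by $\|K\|_\infty/\lambda$, and their variances add up to at most $\|K\|_\infty A/\lambda$. Hence Lemma 1 applies with $t=1$, $B=\|K\|_\infty+A$ and any $1\le i\le\min(s_N,\lambda)$.

Given $\delta>0$, put $2\varepsilon=\min\{1,\delta^2/(16B^2)\}$. Markov's inequality gives $P(|T_I^K(x)|>\delta)\le i!/(2\varepsilon\lambda)^i$, and this is trivially true for $i=0$ as well. By (11),

$$P(|T_I^K(x)|>\delta)\le2\beta_k(\varepsilon).$$

By Lemma 2 and the Borel–Cantelli lemma, $T^K_{I_k}(x)\to0$ a.s. for every non-random choice of sets $I_k\subset B_k$.

We finish by the interpolation device of Etemadi (1981). Fix $p\ge1$ and consider the grid of integers $n=2^k+d2^{k-p}$, where $k\ge p$ and $0\le d<2^p$. Write $U_n^G(x)=\sum_{j<n}G_j(x-X_j)$. Along the grid,

$$U_n^K(x)-EU_n^K(x)=\sum_{l<k}2^lT^K_{B_l}(x)+2^kT^K_{[2^k,n)}(x)=o(n)\quad\text{a.s.}$$

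By (12), $U_n^K(x)/n\to f(x)$ a.s. along the grid.

For general $n$, take consecutive grid points $n'\le n<n''$. Then $n''/n'\le1+2^{-p}$, and $U^K_{n'}\le n\hat f_n\le U^K_{n''}$ because $K\ge0$. Hence $\limsup|\hat f_n(x)-f(x)|\le2^{-p}f(x)$ a.s. Let $p\to\infty$. ∎

***Uniform:*** For integrable $G$ let $\tilde G(t)=\int e^{it'u}G(u)\,du$. Put $\Delta_0=\{\|t\|\le1\}$ and $\Delta_l=\{2^{l-1}<\|t\|\le2^l\}$ for $l\ge1$. Let $G^{(l)}$ be the inverse Fourier transform of $\tilde G1_{\Delta_l}$. Denote by $\mathcal A$ the class of real, continuous, integrable $G$ for which the Besov norm

$$\sum_{l\ge0}a_l,\qquad a_l=2^{lm/2}\|G^{(l)}\|_2,$$

is finite. Our condition on the kernel is:

$$\text{for each }\eta>0\text{ there are }G,H\in\mathcal A\text{ with }G\le K\le H\text{ and }\int(H-G)<\eta.\tag{13}$$

It holds in each of the following cases.

(a) $K$ is directly Riemann integrable. That is, $K$ is a.e. continuous and the numbers $c_z=\sup_{z+[0,1]^m}K$, $z\in Z^m$, are summable. The restriction of $K$ to a large cube is then Riemann integrable, so it can be bracketed arbitrarily closely by functions in $C_c^\infty\subset\mathcal A$. The remainder lies between $0$ and a tail of the series $\sum c_z\varphi(\cdot-z)$, where $\varphi\in C_c^\infty$ and $\varphi\ge1_{[0,1]^m}$. This tail has a small integral, and it belongs to $\mathcal A$ because the norm is translation invariant.

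(b) $K$ is continuous and $|\tilde K(t)|\le\psi(\|t\|)$, with $\psi$ non-increasing and $\int\psi(\|t\|)dt<\infty$. Then $a_l=O(2^{lm}\psi(2^{l-1}))$ is summable, so $K\in\mathcal A$. This covers Davies's Fourier condition; see also the remark after the proof.

**THEOREM 2.** *If $f$ is uniformly continuous and (7), (8) and (13) hold, then for every sequence in $\mathcal I$, $\sup_x|\hat f_n(x)-f(x)|\to0$ with probability one.*

PROOF. We first recall Nikol'skii's inequality. Let $g\in L_2$ be real and continuous, with Fourier transform vanishing outside $\{\|t\|\le\rho\}$. Inversion, the Schwarz inequality and Plancherel's theorem give $\|g\|_\infty\le\rho^{m/2}\|g\|_2$. Applying this to $g^i$ we get

$$\|g\|_\infty^{2i}\le(i\rho)^m\int g^{2i}.\tag{14}$$

Let $G\in\mathcal A$. By (14), $\|G^{(l)}\|_\infty\le a_l$, and $G=\sum G^{(l)}$ uniformly. A uniformly continuous density is bounded; put $F=2+\|f\|_\infty$. Fix $I\subset B_k$ and $l$ with $a_l>0$, and put $\lambda=Nv_{2N}$ and $g=T_I^{G^{(l)}}$.

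The summands of $g(x)$ are bounded by $2a_l/\lambda$. The sum $\sigma^2(x)$ of their variances is at most $N^{-2}\sum_{j\in I}(G_j^{(l)})^2*f(x)$. Since $\int(G_j^{(l)})^2=2^{-lm}a_l^2/v_j$, we have

$$\sup_x\sigma^2(x)\le\|f\|_\infty a_l^2/\lambda,\qquad\int\sigma^2(x)\,dx\le2^{-lm}a_l^2/\lambda .$$

So Lemma 1 applies at each $x$ with $B=Fa_l$ and $t(x)=\lambda\sigma^2(x)/B^2\le1$, and $\int t(x)dx\le2^{-lm}$.

The function $g$ satisfies (14) with $\rho=2^l/h_{2N}$. Therefore, for $1\le i\le\min(s_N,\lambda)$,

$$E\|g\|_\infty^{2i}\le\frac{i^m2^{lm}}{v_{2N}}\;2^{-lm}\,i!\Big(\frac{16F^2a_l^2}\lambda\Big)^i\le\frac{i!}{v_{2N}}\Big(\frac{2^{m+4}F^2a_l^2}\lambda\Big)^i .$$

Summing over $l$ by Minkowski's inequality gives

$$E\|T_I^G\|_\infty^{2i}\le\frac{i!}{v_{2N}}\Big(\frac{C_G}\lambda\Big)^i,\qquad C_G=1+2^{m+4}F^2\Big(\sum a_l\Big)^2.\tag{15}$$

Given $\delta>0$, put $2\varepsilon=\min(1,\delta^2/C_G)$. As soon as $v_{2N}\le1$, Markov's inequality, (15) and (11) yield

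$$P(\|T_I^G\|_\infty>\delta)\le2\beta_k(\varepsilon),$$

which is summable by Lemma 2. Also $G_j*f\to f\int G$ uniformly, since $f$ is bounded and uniformly continuous. As in Theorem 1, it follows that with probability one $U_n^G/n\to f\int G$ uniformly in $x$ along each grid.

Now take $G,H$ from (13), with $\eta<1$. For consecutive grid points $n'\le n<n''$,

$$U^G_{n'}\le U^K_{n'}\le n\hat f_n\le U^K_{n''}\le U^H_{n''}.$$

Since $1-\eta<\int G\le\int H<1+\eta$, we obtain, outside a null set,

$$\limsup_n\sup_x|\hat f_n(x)-f(x)|\le\{(1+\eta)(1+2^{-p})-1\}\|f\|_\infty .$$

Let $p\to\infty$, and let $\eta\to0$ along a sequence. ∎

REMARK. For $m>1$, Davies's kernel condition may also be read as saying that $K$ is continuous and that $|\tilde K|$ is integrable and non-increasing along each ray from the origin. Pairwise independence and (5) suffice under that reading too. Indeed,

$$\|T_I^K\|_\infty\le\int\Big|N^{-1}\sum_{j\in I}(e^{it'X_j}-Ee^{it'X_j})\tilde K(h_jt)\Big|\,dt .$$

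The integrand has root mean square at most $N^{-1/2}|\tilde K(h_{2N}t)|$. By Minkowski's inequality, $E\|T_I^K\|_\infty^2\le\|\tilde K\|_1^2/(Nv_{2N}^2)$. This is summable in $k$ under (5), and the proof concludes with $G=H=K$.

## 3. Necessity.

***General sequences:*** The counterexamples are built from random signs which are often all equal. The next lemma is a variant of the lower bound of Peled, Yadin and Yehudayoff (2011). We prove it for all values of the parameters, using duality and hypercontractivity as in O'Donnell and Zhao (2018).

**LEMMA 3.** *For $1\le s\le\infty$ and $\mu\ge1$ there is a law $Q_{\mu,s}$ on $\{-1,1\}^\mu$ under which any $2s+1$ or fewer coordinates are independent and fair, and the point $\mathbf 1=(1,\dots,1)$ has probability at least $1/\{2e_s(18\mu)\}$.*

PROOF. Let $\pi$ be the uniform law. If $s\ge\mu$, take $Q_{\mu,s}=\pi$ and note that $2^\mu=\sum_i\binom\mu i\le e_s(\mu)$.

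Let $s<\mu$, and let $p$ be a multilinear polynomial of degree at most $2s$. A set of size at most $2s$ is a union of two sets of size at most $s$, so $p$ has at most $e_s(\mu)^2$ coefficients. Hence $|p(\mathbf 1)|\le e_s(\mu)\|p\|_{L_2(\pi)}$.

A polynomial of degree at most $d$ satisfies $\|p\|_{L_2(\pi)}\le e^d\|p\|_{L_1(\pi)}$ (O'Donnell (2014), Theorem 9.22). Moreover $e_s(\mu)\le(s+1)\mu^s/s!\le(2\mu)^s/s!$. Therefore

$$|p(\mathbf 1)|\le A\|p\|_{L_1(\pi)},\qquad A=e_s(18\mu).$$

By the Hahn–Banach theorem there is a function $g$ with $|g|\le A$ and $\int gp\,d\pi=p(\mathbf 1)$ for all such $p$. The measure $(1-g/A)\pi+A^{-1}\delta_{\mathbf 1}$ is non-negative, and it gives each such $p$ the same integral as $\pi$ does. Average it with its image under the change of all signs. All monomials of degrees $1,\dots,2s+1$ now have mean zero, and the mass at $\mathbf 1$ is at least $1/(2A)$. ∎

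We shall also use a consequence of concavity. For $0\le V\le M$, $M\ge1$ and $0<q<1$,

$$1-(1-q)^V\ge\frac VM\{1-(1-q)^M\}\ge\frac V{2M}\min(1,Mq).\tag{16}$$

**THEOREM 3.** *Assume (8).*

(a) *Suppose $f$ is continuous at $x$, $f(x)>0$, (12) holds and (6) fails. Then there is a sequence in $\mathcal I$ for which, with probability one, $\hat f_n(x)$ does not converge to $f(x)$.*

(b) *Suppose $f$ is uniformly continuous and (7) fails. Then there is a sequence in $\mathcal I$ for which, with probability one, $\hat f_n$ does not converge uniformly to $f$.*

PROOF. By Lemma 2, $\sum\alpha_k(\varepsilon)=\infty$ for some $\varepsilon>0$. Choose a cube $W$, centred at $x$ in case (a), with $\inf_Wf>0$ and $F=\sup_Wf<\infty$. Choose $R$, and then $a$, so that

$$\int_{[-R,R]^m}K\ge\tfrac34,\qquad0<a<\inf_Wf,\qquad72(2R)^ma\le\varepsilon .$$

Different blocks $B_k$ will be independent, and finitely many initial blocks will consist of independent vectors. Fix a large $k$ and put $s=s_{2N}$.

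*Construction.* Place in $W$ disjoint cubes $D_1^-,D_1^+,\dots,D_M^-,D_M^+$ of side $2Rh_N$. Let $D$ be their union and let $y_i$ be the centre of $D_i^-$. In case (a) take $M=1$ and $y_1=x$. In case (b) take $M$ as large as possible. In both cases $M\ge c_1w_N$, with $c_1>0$ independent of $k$.

Draw independent triples $(L_j,X_j^-,X_j^+)$, $j\in B_k$, as follows.

* For $i=1,\dots,M$, the label $L_j$ equals $i$ with probability $2a(2R)^mv_N$. In that event $X_j^\pm$ is uniform on $D_i^\pm$.
* With the remaining probability $1-a|D|$ the label is $0$. In that event $X_j^-=X_j^+$ has density proportional to $f-a1_D$.

Let $\mathcal G$ be the $\sigma$-field of the triples, and let $\mu_i$ be the number of labels equal to $i$. Given $\mathcal G$, draw signs $(\xi_j:L_j=i)$ from $Q_{\mu_i,s}$, independently for the different labels that occur. Put $X_j=X_j^{\xi_j}$.

Any $2s+1$ or fewer of the signs are independent, fair, and jointly independent of $\mathcal G$. So the corresponding $X_j$ are independent with density $f$. A family of at most $r_n$ indices, all at least $n$, meets only blocks with $2N>n$, and for these $2s_{2N}+1\ge r_n$. Thus the whole sequence belongs to $\mathcal I$.

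*Probability of a deficit.* Put $S_k(y)=N^{-1}\sum_{j\in B_k}K_j(y-X_j)$. For $1\le i\le M$ define the $\mathcal G$-measurable variable

$$Z_i=N^{-1}\sum_{L_j=0}K_j(y_i-X_j^+)+N^{-1}\sum_{L_j\ne0}\sum_\pm K_j(y_i-X_j^\pm)\,1\{X_j^\pm\notin D_i^-\}.$$

Let $A_i$ be the event that $\xi_j=1$ for all $j$ with label $i$. On $A_i$ we have $S_k(y_i)\le Z_i$.

For $j\ge N$, the density $K_j(y_i-\cdot)$ gives mass at least $3/4$ to $D_i^-$. Hence

$$EZ_i=N^{-1}\sum_{j\in B_k}K_j*\big(f-a1_{D_i^-}+a1_{D\setminus D_i^-}\big)(y_i)\le ES_k(y_i)-\frac a2\le f(y_i)-\frac a3 .$$

The last step holds for all large $k$, uniformly in $i$, by (12) or by uniform continuity. Since $Z_i\ge0$, Markov's inequality gives

$$P\{Z_i<f(y_i)-a/6\}\ge2c,\qquad c=a/(12F).$$

The count $\mu_i$ is binomial with mean $\bar\mu=2a(2R)^mNv_N$, so $E2^{\mu_i}\le e^{\bar\mu}\le4^{\bar\mu}$. Define $b$ by $2^{-b}=c$. Then $P(\mu_i>2\bar\mu+b)\le c$.

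Call $i$ *good* if $Z_i<f(y_i)-a/6$ and $\mu_i\le2\bar\mu+b$. The number $V$ of good indices is $\mathcal G$-measurable, and $EV\ge cM$. Given $\mathcal G$, the events $A_i$ are independent. We have $36\bar\mu\le\varepsilon Nv_N$ and $e_s(y+z)\le e^ze_s(y)$. So by Lemma 3, for each good $i$ the conditional probability of $A_i$ is at least

$$q=\{2e^{18b}e_s(\varepsilon Nv_N)\}^{-1}.$$

By (16),

$$P\{S_k(y_i)<f(y_i)-a/6\text{ for some }i\}\ge\frac c2\min(1,Mq)\ge c_2\min\{1,\alpha_k(\varepsilon)\},$$

with $c_2>0$ independent of $k$.

These events are independent for different $k$, and their probabilities have infinite sum. So infinitely many of them occur a.s. On the other hand,

$$NS_k=(2N-1)\hat f_{2N-1}-(N-1)\hat f_{N-1}.$$

Convergence of $\hat f_n$ to $f$, at $x$ or uniformly, would therefore force the same convergence of $S_k$. ∎

***Stationary sequences:*** For a fixed finite order of independence, stationarity does not relax the conditions. In the next construction, different scales use different binary digits of the observations instead of different blocks of time.

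**THEOREM 4.** *Let $r_n\equiv r<\infty$. Under the hypotheses of Theorem 3(a), respectively 3(b), there is a strictly stationary ergodic sequence in $\mathcal I$ for which convergence at $x$, respectively uniform convergence, fails with positive probability.*

PROOF. Put $s=\lfloor r/2\rfloor$ and $\gamma=1/80$. Choose $a>0$, a cube $W$ (centred at $x$ in case (a)) and $R$ so that

$$a\le f\le(1+\gamma)a\ \text{ on }W,\qquad a|W|<1,\qquad\int_{[-R,R]^m}K\ge1-\gamma .$$

*Cells.* Starting from $W$ at level $0$, split each cell $C$ of level $l$ into two Borel sets $C^-,C^+$ of equal volume. These are the cells of level $l+1$. Each point of $W$ thus has an infinite sequence of signs as its address.

In case (a), arrange that the cells with address $(-,\dots,-)$ are cubes centred at $x$, and call only these *test cells*. In case (b), bisect the coordinates in cyclic order, and call every cell a test cell. For a test cell $C$, the set $C^-$ is a box whose sides differ by a factor of at most $2$. Let $y_C$ be its centre.

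For large $k$, let $l(k)$ be the largest $l$ with $2^{-l-1}|W|\ge(4Rh_N)^m$. For a test cell $C$ of level $l(k)$, all sides of $C^-$ are at least $2Rh_N$. Hence

$$\int_{C^-}K_j(y_C-z)\,dz\ge1-\gamma\qquad(j\ge N).\tag{17}$$

Up to constant factors, $2^{-l(k)}$ equals $v_N$, and the number $M_k$ of test cells of level $l(k)$ equals $w_N$. Since $e_s(y)\ge y^s/s!$, Lemma 2 gives

$$\sum_kM_k2^{-s(k-l(k))}=\infty .$$

The terms with a given value of $l(k)$ form a geometric progression of ratio $2^{-s}$. So the series still diverges if we *retain* only the least $k$ for each value of $l(k)$. Put

$$q_k=\{2e_s(216\cdot2^{k-l(k)})\}^{-1},\qquad p_k=\tfrac12\min(1,M_kq_k).$$

Here $M_k\ge1$, and $q_k$ is at least a constant multiple of $\min(1,2^{-s(k-l(k))})$. Hence $\sum p_k=\infty$, the sum being over retained $k$.

*Construction.* Declare each $j\in Z$ *active* with probability $a|W|$, independently. For inactive $j$, draw $X_j$ independently from the density proportional to $f-a1_W$. For each retained $k$, cut $Z$ into segments by letting each integer start a new segment with probability $2^{-k}$. All these choices are independent. Let $\mathcal F_0$ be the $\sigma$-field they generate.

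The addresses of the active indices are drawn one level at a time. Let $\mathcal F_l$ be generated by $\mathcal F_0$ and the first $l$ signs of all addresses. Suppose $l=l(k)$ for a retained $k$. Group the active indices by their segment at scale $k$ and their cell of level $l$. For a group of size $\mu$, draw the next signs from $Q_{\mu,s}$, independently for different groups. At all other levels use independent fair signs. Finally, independently for each active $j$, draw $X_j$ from the conditional law of a uniform point of $W$ given the address of $j$.

Given $\mathcal F_l$, the remaining signs of any $r$ active indices are independent and fair, by Lemma 3 applied level by level. Hence the $X_j$ are $r$-wise independent with density $f$. Also, given $\mathcal F_l$, an active $X_j$ is uniform on its cell of level $l$.

All the choices can be driven by independent identically distributed variables attached to the integers, each segment using the variables at its left end. The process is then a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic.

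*Probability of a deficit.* Fix a large retained $k$ and put $l=l(k)$. Let $J_k$ be the event that, at scale $k$, some segment starts in $[N,2N)$, none starts in $[2N,3N)$, and some segment starts in $[3N,4N)$. Then $P(J_k)\ge(1-e^{-1})^2/4>1/11$. On $J_k$, let $I\subset[N,4N)$ be the segment containing $[2N,3N)$, and put

$$S_I(y)=|I|^{-1}\sum_{j\in I}K_j(y-X_j).$$

For a test cell $C$ of level $l$, let $S_C'$ be obtained from $S_I(y_C)$ by deleting the terms with $j$ active and $X_j\in C^-$. Let $\mu_C$ be the number of active $j\in I$ whose cell of level $l$ is $C$. Given the segments, on $J_k$, the mean of $\mu_C$ is at most $3\cdot2^{k-l}$. By (17), the mean of $S'_C$ is at most

$$f(y_C)+o(1)-(1-\gamma)a\le a/32 ,$$

uniformly in $C$.

Call $C$ *good* if $J_k$ occurs, $E(S_C'\mid\mathcal F_l)\le a/8$ and $\mu_C\le12\cdot2^{k-l}$. By Markov's inequality, $C$ is good with probability at least $P(J_k)/2$. So the proportion $\theta_k$ of good test cells, which is $\mathcal F_l$-measurable, has $E\theta_k\ge1/22$.

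Let $H_k\in\mathcal F_{l+1}$ be the event that, for some good $C$, no active $j\in I$ is sent to $C^-$. By Lemma 3 and (16), $P(H_k\mid\mathcal F_l)\ge\theta_kp_k$. The ratios $\sum_{k\le n}\theta_kp_k/\sum_{k\le n}p_k$ lie in $[0,1]$ and have mean at least $1/22$, so they cannot tend to zero a.s. Hence $\sum\theta_kp_k=\infty$ with positive probability. By Lévy's conditional Borel–Cantelli lemma, infinitely many $H_k$ occur with positive probability.

Let $\Lambda_k$ be the event that $J_k$ occurs and $S_I(y_C)\le a/2$ for some test cell $C$ of level $l$. Passing from $\mathcal F_l$ to $\mathcal F_{l+1}$ at most doubles the conditional density of an active $X_j$. So for a cell $C$ which realizes $H_k$,

$$E(S_I(y_C)\mid\mathcal F_{l+1})=E(S_C'\mid\mathcal F_{l+1})\le2E(S_C'\mid\mathcal F_l)\le a/4 .$$

Thus $P(\Lambda_k\mid\mathcal F_{l+1})\ge1/2$ on $H_k$.

Fix $n$ and decompose according to the first $k\ge n$ for which $H_k$ occurs. This gives

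$$P\Big(\bigcup_{k\ge n}\Lambda_k\Big)\ge\tfrac12P\Big(\bigcup_{k\ge n}H_k\Big).$$

Letting $n\to\infty$, we see that infinitely many $\Lambda_k$ occur with positive probability.

Finally, $I\subset[N,4N)$ and $|I|\ge N$. So convergence of $\hat f_n$ to $f$ would force $\max_C|S_I(y_C)-f(y_C)|\to0$ along those $k$ for which $J_k$ occurs. Since $f(y_C)\ge a$, this is impossible when infinitely many $\Lambda_k$ occur. ∎

## 4. Special Cases.

**COROLLARY 1.** *If $r_n\equiv r<\infty$ and $s=\lfloor r/2\rfloor$, then (6) and (7) are equivalent to the first and second conditions in (9) respectively. In particular, for $r=2$ or $3$ they are equivalent to (4) and (5).*

PROOF. If $nv_n\le A$, then $jv_j\le2A$ for $n\le j\le2n$. In each of the four series, the sum of these terms is then bounded below by a positive constant independent of $n$. So each of the four conditions forces $nv_n\to\infty$. It remains to note that $e_s(\varepsilon y)\sim\varepsilon^sy^s/s!$ as $y\to\infty$. ∎

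For example, take the customary bandwidths $h_n=n^{-1/(m+4)}$, with $K$ and $f$ as in Theorem 2. The estimator is strongly uniformly consistent for all stationary ergodic $r$-wise independent samples if and only if $m<4\lfloor r/2\rfloor$. Pairwise independence therefore suffices exactly in dimensions $m\le3$.

**COROLLARY 2.** *Let $\ell_n=\log\log n$ in the pointwise problem and $\ell_n=\log n$ in the uniform problem.*

(i) *In Theorems 1 and 2, the series condition and (8) may be replaced by $nv_n/\ell_n\to\infty$ and $\liminf r_n/\ell_n>0$.*

(ii) *If $r_n=o(\ell_n)$, there are bandwidths satisfying (3), (8) and $nv_n/\ell_n\to\infty$ for which (6), respectively (7), fails.*

PROOF. (i) The two proofs use the series condition and (8) only through $\sum\beta_k(\varepsilon)<\infty$. For some $c>0$ and all large $k$, we have $i=\lfloor c\,\ell_N\rfloor\le s_N$. Since $Nv_{2N}/i\to\infty$,

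$$e_{s_N}(\varepsilon Nv_{2N})\ge(\varepsilon Nv_{2N}/i)^i\ge\exp(2\ell_N)$$

for large $k$. So $\beta_k(\varepsilon)=O(k^{-2})$ in the pointwise problem. In the uniform problem $w_{2N}\le2N$ for large $k$, so $\beta_k(\varepsilon)=O(2^{-k})$.

(ii) Choose $t_n\downarrow0$ so slowly that $t_n\sqrt n$ is non-decreasing and $r_n\le t_n\ell_n$ for large $n$. Put $v_n=\ell_n/(nt_n)$ from a large index on, and keep $v_n$ constant before that index. Then (3) holds, and so does (8), because $nv_n$ is increasing. Also $nv_n/\ell_n\to\infty$, and $nv_n\le\ell_n^2$ for large $n$.

For $0<t\le1$ we have $e_s(y)\le t^{-2s}\exp(t^2y)$. Therefore

$$\log e_{s_n}(nv_n)\le t_n\ell_n\{\log(1/t_n)+1\}=o(\ell_n).$$

For $\varepsilon=1$, the terms of (6) are thus $n^{-1}(\log n)^{-o(1)}$ in the pointwise problem, and the terms of (7) are $n^{-o(1)}$ in the uniform problem. Both series diverge. ∎
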